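# Tight bounds on the takeover time of the merged genetic algorithm for monotonic functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, how long Park's merged genetic algorithm can take to spread a fitness level through its population when the fitness function is monotonic. Scale fitness to be at most 1, and suppose that a fraction $\delta$ of the initial distribution has fitness at least $v$. The takeover time is the first generation in which a fraction $1-\delta$ has fitness above $v-\epsilon$. For the ideal algorithm on $n$ variables, its worst case is $\Theta(n/(\epsilon\delta\ln^2(n/\delta)))$, uniformly over $0<\epsilon\le1/4$ and $2^{-n}\le\delta\le1/4$. For the algorithm that draws $N$ samples per generation, the worst case at confidence $0.9$ is $\Theta(N\ln(1+n/(N\ln^2n)))$. In this second result $\epsilon$, $\delta$ and a bound $R\ge2$ on the ratio of fitness values are fixed, $n$ is large, and $N$ is at least a sufficiently large constant times $\ln^2n$. The upper bounds hold for every alphabet and initial state. The lower bounds use binary strings and the uniform start.

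## 1 Introduction

This paper gives matching upper and lower bounds on the speed of the merged genetic algorithm (m-GA) on monotonic functions. Park [19] introduced the algorithm and proved that its ideal, infinite-sample version converges to the optimum of every such function at an exponential rate. He asked for tighter bounds in both directions, and for a sampling theory relating the ideal algorithm to the actual one.

The rate in [19] depends on the smallest effect that changing a variable can have on fitness. This effect may be arbitrarily small, so the rate says nothing uniform about the class. We ask what can be guaranteed in terms of the number of variables and the sample size, once fitness differences below $\epsilon$ are disregarded. Our measure is a version of the takeover time of Goldberg and Deb [10]: the time until a fitness level held by a fraction $\delta$ of the population is held, up to $\epsilon$, by a fraction $1-\delta$.

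For fixed $\epsilon,\delta\le 1/4$, fitness ratios bounded by a fixed $R\ge2$, and sample size $N\ge K\ln^2n$ with $K$ a suitable constant, we show that the worst case has order

$$T^*(n,N)=N\ln\Big(1+\frac{n}{N\ln^2n}\Big),\qquad T^*(n,\infty)=\frac{n}{\ln^2n}.$$

For the ideal algorithm we also find the exact order in $\epsilon$ and $\delta$, with no restriction on fitness ratios. One consequence is that the ideal behavior can be a poor guide to the actual behavior. On one and the same monotonic function, takeover needs $\Omega(n/\ln^2n)$ generations with infinitely many samples, and $O(\ln^3n)$ generations with $\Theta(\ln^2n)$ samples.

The closest earlier work falls under four headings.

1. *Ideal dynamics.* The m-GA is now known as the univariate marginal distribution algorithm (UMDA) with proportional selection. Mühlenbein [18] related its progress to the additive variance of fitness, in the manner of Fisher's fundamental theorem. Locally exponential convergence beyond the monotonic case is treated in [9]. Exponential lower bounds for multiplicative weights in potential games appear in [1], for potentials that are not monotonic.

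2. *Finite samples.* Running times for the UMDA with truncation selection are known on benchmarks such as OneMax and LeadingOnes [5, 15]. Sampling noise is known to fix a neutral variable on the time scale $N$ [8]. We know of no earlier tight bound for the m-GA over the whole monotonic class.

3. *Mutation-based search.* Monotonic functions can force exponential optimization times for such algorithms [7, 16]. Those constructions rely on mutation, which the m-GA lacks.

4. *Influences.* The theorem of Kahn, Kalai and Linial [13] implies that a balanced monotone Boolean function has additive variance $\Omega(\ln^2n/n)$; see [17]. This is the source of the factor $\ln^2 n$. Our slow instances are the tribes function [2] and random monotone formulas of the kind used by Talagrand [21]. The idea that such a formula resembles a noisy function of the Hamming weight comes from Blum, Burch and Langford [3].

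The main technical difficulty is that $N$ may be far smaller than $n$, so the sampled state need not stay near the ideal trajectory. We handle this with an estimate for one sampled generation whose constants depend neither on $n$ nor on the alphabet. It plays the role intended for Proposition 1 of [19], whose constant is exponential in $n$.

Section 2 collects the tools. Section 3 describes the algorithm and proves the sampling estimates. Section 4 proves the upper bounds, and Section 5 constructs the functions that attain them.

## 2 Background

Let $X$ be a finite alphabet, with a total order $\prec_i$ for each coordinate $i\le n$, where $n\ge2$. A function on $X^n$ is *nondecreasing* if raising one coordinate never lowers its value. Let $p=p_1\times\dots\times p_n$ be a product measure. We write $P_p,E_p$ for probability and expectation under $p$, and $\|\cdot\|$ for the $L^2$ norm.

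Every function has an orthogonal decomposition $u=\sum_{S\subseteq[n]}u_S$, where $u_S$ depends only on the coordinates in $S$ and has mean zero in each of them [12]. Put $u^{=k}=\sum_{|S|=k}u_S$ and $u_i=u_{\{i\}}=E_p[u\mid x_i]-E_pu$. The *additive variance* of $u$ and the *heterozygosity* of $p$ are

$$W_p(u)=\sum_i\|u_i\|^2,\qquad H(p)=\sum_iH_i,\quad H_i=1-\sum_{a\in X}p_{ia}^2 .$$

Thus $H_i$ is the probability that two independent samples differ at $i$, and $H(p)\le n$.

If $u$ is nondecreasing, the difference $u(x^{i\to a})-u(x^{i\to b})$ has constant sign. Hence

$$E_p\big|u(x^{i\to a})-u(x^{i\to b})\big|=|u_i(a)-u_i(b)|.\tag{1}$$

In particular, $W_p(\psi\circ u)\le\Lambda^2W_p(u)$ whenever $\psi$ is $\Lambda$-Lipschitz.

Besides standard concentration inequalities, we use two published results. Harris's inequality [11] states that nondecreasing functions have nonnegative covariance under a product measure. Talagrand's inequality [20, Theorem 1.5] states that for real $F$ on the uniform cube $\{0,1\}^d$, with $\Delta_jF=F(x^{j\to1})-F(x^{j\to0})$,

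$$\operatorname{Var}F\le C\sum_j\frac{\|\Delta_jF\|_2^2}{\ln(e\|\Delta_jF\|_2/\|\Delta_jF\|_1)} .$$

Suppose $F$ is nondecreasing with values in $[0,1]$, and let $I_j=E\Delta_jF$. Then $I_j\le\|\Delta_jF\|_2\le\sqrt{I_j}$, and $y^2/\ln(ey/I_j)$ increases for $y\ge I_j$. So, with another absolute constant,

$$\operatorname{Var}F\le C\sum_j\frac{I_j}{\ln(e/I_j)}.\tag{2}$$

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n$, $N$, $X$ or $p$.

## 3 The merged genetic algorithm

**Definition 1** ([19]) *A function $f:X^n\to\mathbb R$ is monotonic if, for some total orders $\prec_i$, raising any one coordinate always strictly increases $f$.*

Our upper bounds need only that $f$ is nondecreasing. Our examples will be monotonic. The algorithm is unchanged by scaling $f$, so we take $0<f\le1$.

The state of the m-GA is a product measure $p$. In one generation it draws $x^1,\dots,x^N$ independently from $p$ and moves to the product measure $p'$ given by

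$$p'_{ia}=\sum_{j:\,x^j_i=a}w_j,\qquad w_j=\frac{f(x^j)}{\sum_lf(x^l)} .$$

The ideal algorithm, denoted $N=\infty$, moves instead to $h(p)$, where

$$h(p)_{ia}=p_{ia}\,\frac{E_p[f\mid x_i=a]}{E_pf}.\tag{3}$$

We omit the stopping test and write $p(t)$ for the state after $t$ generations. The symbol $E$ without a subscript refers to the sampling.

**Definition 2** *Let $0<\epsilon,\delta\le1/4$. A level $v$ is admissible if $P_{p(0)}(f\ge v)\ge\delta$. Its takeover time is*

$$\tau=\min\{t:\ P_{p(t)}(f>v-\epsilon)\ge1-\delta\}.$$

Reproduction alone achieves takeover in $O(\epsilon^{-1}\ln(1/\delta))$ ideal generations. Any dependence on $n$ is therefore due to mixing.

We first compare a sampled generation with an ideal one. Errors of order $1/N$ per generation would be too large, since we will follow the algorithm for more than $N$ generations.

**Proposition 1** *Let $f:X^n\to[1/R,1]$ and $u:X^n\to[0,1]$ be nondecreasing, and let $V=W_p(f)+W_p(u)$. There are $C,N_0$, depending only on $R$, such that for $N\ge N_0$,*

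$$E\,[E_{p'}u]\ge E_{h(p)}u-C\big(VN^{-1/2}+N^{-3/2}\big),\qquad \operatorname{Var}(E_{p'}u)\le C\big(VN^{-1}+N^{-2}\big).$$

**Proof** Put $\varphi=f/E_pf$ and $\lambda=N/\sum_j\varphi(x^j)$. Both lie in $[1/R,R]$, and $w_j=\lambda\varphi(x^j)/N$. Note that $V\le1/2$ and $\|\varphi^{=1}\|\le R\sqrt V$.

For a vector $\alpha$ of $N$ nonnegative integers with sum $k\ge1$, define

$$Y_\alpha=\sum_{|S|=k}\ \sum_J u_S\big((x_i^{J(i)})_{i\in S}\big),\qquad U_\alpha=Y_\alpha\prod_j\varphi(x^j)^{\alpha_j}.$$

Here $J$ ranges over the maps $S\to[N]$ that take each value $j$ exactly $\alpha_j$ times. The summands of $Y_\alpha$ are orthogonal, so $\|Y_\alpha\|^2=(k!/\prod_j\alpha_j!)\,\|u^{=k}\|^2$. Expanding the product measure $p'$ gives

$$E_{p'}u=E_pu+\sum_{k\ge1}\lambda^kG_k,\qquad G_k=N^{-k}\sum_{|\alpha|=k}U_\alpha .\tag{4}$$

If $\alpha_j=1$, then $Y_\alpha$, as a function of $x^j$, is a sum of mean-zero functions of single coordinates. When averaging over $x^j$ we may therefore replace $\varphi(x^j)$ by $\varphi^{=1}(x^j)$. Let $A$ be any set of such indices, possibly empty, and let $E_A$ average over those samples. By Cauchy–Schwarz,

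$$\|E_AU_\alpha\|\le R^kV^{|A|/2}\|Y_\alpha\|.\tag{5}$$

Write $G_k=\sum_dG_{k,d}$, where $G_{k,d}$ collects the $\alpha$ with exactly $r=k-d$ nonzero entries. Below, $L$ is any constant depending only on $R$, and $N_0$ is taken large in terms of it.

*Terms with $d\ge1$.* There are $\binom Nr\binom{k-1}{r-1}\le2^kN^r/r!$ such vectors $\alpha$. Their multinomial coefficients add up to the number of maps $[k]\to[N]$ with image of size $r$, which is at most $2^kN^rr^d$. Cauchy–Schwarz yields

$$B_{k,d}:=N^{-k}\sum_\alpha\|Y_\alpha\|\le\frac{2^k}{\sqrt{r!}}\Big(\frac{\sqrt r}N\Big)^d .$$

Since $r\le N$, for fixed $r$ we can sum a geometric series in $d$. Summing then over $r$ gives

$$\sum_k\sum_{d\ge d_0}L^kB_{k,d}=O(N^{-d_0}),\qquad d_0=1,2.\tag{6}$$

By (5), $\|G_{k,d}\|\le R^kB_{k,d}$. If $d=1$ and $k\ge3$, some entry of $\alpha$ equals 1, so $|EG_{k,1}|\le R^k\sqrt V\,B_{k,1}$. The remaining term with $d=1$ has mean $EG_{2,1}=E_p[\varphi^2u^{=2}]/N$.

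*Terms with $d=0$.* Let $m_k=E_{h(p)}u^{=k}=\sum_{|S|=k}E_p[u_S\prod_{i\in S}\varphi_i]$. Then

$$|m_k|\le\frac{(R^2V)^{k/2}}{\sqrt{k!}},\qquad EG_{k,0}=\frac{N(N-1)\cdots(N-k+1)}{N^k}\,m_k,$$

and so $|EG_{k,0}-m_k|\le k^2|m_k|/N$.

At most $N^{2k-b}/(b!\,(k-b)!^2)$ ordered pairs of supports intersect in exactly $b$ indices. The corresponding covariance is zero if $b=0$. Otherwise, conditioning on the common samples and using (5) bounds it by $R^{2k}V^{k-b}k!\,\|u^{=k}\|^2$. Thus

$$\operatorname{Var}G_{k,0}\le(2R^2)^k\|u^{=k}\|^2\sum_{b=1}^k\frac{V^{k-b}}{N^b\,(k-b)!}.$$

Take square roots term by term, multiply by $L^k$, and sum over $k$. The terms with $b=1$ contribute $O(\sqrt{V/N})$, where for $k=1$ we use $\|u^{=1}\|^2\le V$. The terms with $b\ge2$ contribute $O(1/N)$.

Together with (6), these estimates give

$$\sum_kL^k\|G_k-EG_k\|=O\big(\sqrt{V/N}+1/N\big),\qquad \sum_kL^k|EG_k|=O\big(\sqrt V+1/N\big),\tag{7}$$

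$$E_pu+\sum_kEG_k=E_{h(p)}u+\frac{E_p[\varphi^2u^{=2}]}N+O\big(\sqrt V/N+N^{-2}\big).\tag{8}$$

*The normalization.* The variable $1/\lambda$ has mean 1 and variance at most $R^2/N$. Taylor's theorem on $[1/R,R]$ gives, for a suitable $L$,

$$\lambda^k\le L^k,\qquad\|\lambda^k-1\|\le L^k/\sqrt N,\qquad|E\lambda^k-1|\le L^k/N .$$

The variance bound now follows from (4), (7) and the identity

$$\lambda^kG_k-EG_k=\lambda^k(G_k-EG_k)+(\lambda^k-1)EG_k .$$

For the mean, write $E[\lambda^kG_k]-EG_k=\operatorname{Cov}(\lambda^k,G_k)+(E\lambda^k-1)EG_k$. By (7) and (8),

$$E\,[E_{p'}u]=E_{h(p)}u+\frac{E_p[\varphi^2u^{=2}]}N+O\big(\sqrt V/N+N^{-3/2}\big).\tag{9}$$

*The term of order $1/N$.* We use a power-series argument in the spirit of [6, 21]. Let $A_k=E_p[\varphi^2u^{=k}]$. For $0\le\rho\le1$, the function $\sum_{k\ge0}\rho^ku^{=k}$ is the average of $u$ after each coordinate is resampled with probability $1-\rho$. It is therefore nondecreasing, and Harris's inequality gives

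$$0\le\sum_{k\ge1}\rho^kA_k\le\rho A_1+\rho^2A_2+\rho^3R^2 .$$

By (1), $A_1\le\sqrt{W_p(\varphi^2)W_p(u)}\le CV$. Taking $\rho=\sqrt V$, or $\rho\to0$ if $V=0$, gives $A_2\ge-C\sqrt V$. Substitute this in (9) and use $\sqrt V/N\le VN^{-1/2}+N^{-3/2}$. □

Sampling also removes heterozygosity. Without selection, the factor $1-1/N$ is classical. The next proposition bounds how much selection can restore.

**Proposition 2** *Let $f:X^n\to[1/R,1]$ be nondecreasing and $N\ge2$. Then*

$$E\,H(p')\le\Big(1-\frac1{2N}\Big)H(p)+2R^4N\,W_p(f).$$

**Proof** Let $\Gamma(x,y)=N(N-1)E[w_1w_2\mid x^1=x,\,x^2=y]$. For independent $x,y$ drawn from $p$,

$$E\,H(p')=\sum_iE\big[\Gamma\,\mathbf 1_{x_i\ne y_i}\big],\qquad E\,\Gamma=1-E\sum_jw_j^2\le1-\frac1N .$$

The function $\Gamma$ is $R^2$-Lipschitz in each of $f(x)$ and $f(y)$. By (1), $E[\Gamma\mid x_i,y_i]$ has variance at most $4R^4\|f_i\|^2$. Hence $\operatorname{Cov}(\Gamma,\mathbf 1_{x_i\ne y_i})\le2R^2\|f_i\|\sqrt{H_i}$. The sum of these covariances is at most

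$$2R^2\sqrt{W_p(f)H(p)}\le \frac{H(p)}{2N}+2R^4NW_p(f).\qquad\square$$

## 4 Analysis of convergence

We show that an ideal generation gains in proportion to the additive variance, and that a nondecreasing function cannot have very small additive variance unless it is nearly constant. The first step is a form of Fisher's theorem (compare [18]) that applies to a single band of fitness values.

**Lemma 1** *Let $f:X^n\to(0,1]$ and $u:X^n\to[0,1]$ be nondecreasing. Let $0\le\theta\le1$, and suppose $f-\theta u$ is nondecreasing. Then $E_{h(p)}u\ge E_pu+\theta W_p(u)/2$.*

**Proof** Define a product measure $q$ by $q_{ia}=p_{ia}(1+\theta u_i(a))$. The density of $h(p)_i-q_i$ with respect to $p_i$ is $f_i/E_pf-\theta u_i$. It has mean zero, and it is nondecreasing because $E_pf\le1$. So $h(p)_i$ stochastically dominates $q_i$, and $E_{h(p)}u\ge E_qu$.

Write $W=W_p(u)$ and $\prod_i(1+\theta u_i)=1+\theta\sum_iu_i+Z$. Then $E_pZ=0$ and

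$$\|Z\|^2\le e^{\theta^2W}-1-\theta^2W\le\theta^4W^2.$$

Therefore $E_qu=E_pu+\theta W+E_p[(u-\tfrac12)Z]\ge E_pu+\theta W-\theta^2W/2$. □

The case $\theta=0$ shows that the ideal algorithm never lowers $P_p(f\ge v)$, for any $v$.

The next lemma uses the reduction to binary digits from [4, 14]. We keep track of heterozygosity, which acts as an effective number of variables.

**Lemma 2** *Let $u:X^n\to[0,1]$ be nondecreasing, with variance at least $s>0$ under $p$. Write $W=W_p(u)$ and $H=H(p)$. For an absolute constant $c$:*

*(a) $W\ge s^2/H$.*

*(b) $W\ge c\min\{s^2\ln^2(1/\theta)/\sqrt{nH},\ s\theta\}$ for every $0<\theta<1$.*

*(c) $W\ge c\,s^2\ln^2(n/s)/n$.*

**Proof** Let $x^{(i)}$ be $x$ with coordinate $i$ resampled. The Efron–Stein inequality, the bounds $0\le u\le1$, and (1) give

$$s\le\frac12\sum_iE|u(x)-u(x^{(i)})|\le\frac12\sum_i\sqrt{2\|u_i\|^2H_i}\le\sqrt{WH}.$$

This proves (a).

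For (b), realize $x_i$ as a nondecreasing function of a uniform variable $z_i\in[0,1]$. Then $u$ is nondecreasing in the binary digits of the $z_i$. Let $r_b(z)\in\{-1,1\}$ encode the $b$-th digit of $z$. The influence of that digit of $z_i$ is $I_{ib}=2E[u_i\,r_b(z_i)]$.

Let $\chi(z)=\frac78\operatorname{sgn}(z-\frac12)\min(z,1-z)^{-1/8}$. This function has mean zero and a finite fourth moment. For every $y\in[0,1]$,

$$\int_y^1r_b\le\min(y,1-y,2^{-b})\le2^{-b/8}\min(y,1-y)^{7/8}=2^{-b/8}\int_y^1\chi .$$

Up to an additive constant, $u_i$ is a nonnegative combination of the functions $\mathbf 1_{z_i>y}$. Hence $I_{ib}\le2^{1-b/8}E[u_i\chi(z_i)]$.

We claim that $E[u_i\chi(z_i)]\le C\|u_i\|H_i^{1/4}$. If $H_i>1/2$, this is Cauchy–Schwarz. Otherwise some symbol $a$ has $p_{ia}\ge1-H_i\ge1/2$, so $\|u_i-u_i(a)\|^2\le3\|u_i\|^2$. The claim then follows from Hölder's inequality with exponents $2,4,4$, applied to

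$$E[u_i\chi(z_i)]=E\big[(u_i-u_i(a))\,\chi(z_i)\,\mathbf 1_{x_i\ne a}\big].$$

Consequently,

$$\sum_{i,b}I_{ib}\le C\sqrt W\,(nH)^{1/4},\qquad\sum_{i,b}I_{ib}^2\le CW .$$

Apply (2) to the conditional expectation of $u$ given finitely many digits, which leaves their influences unchanged, and pass to the limit. Since $I/\ln(e/I)\le I/\ln(1/\theta)+I^2/\theta$, we obtain

$$s\le C\Big(\frac{\sqrt W\,(nH)^{1/4}}{\ln(1/\theta)}+\frac W\theta\Big).$$

This proves (b). For (c), take $\theta=\sqrt{s/n}$, and use $H\le n$ and $\sqrt{n/s}\ge c\ln^2(n/s)$. □

These two lemmas give the upper bound for the ideal algorithm.

**Theorem 1** *Let $f:X^n\to(0,1]$ be nondecreasing and $0<\epsilon,\delta\le1/4$. For every $p(0)$ and every admissible level, the ideal m-GA satisfies*

$$\tau\le\frac{Cn}{\epsilon\,\delta\ln^2(n/\delta)},$$

*where $C$ is an absolute constant.*

**Proof** After decreasing $\delta$ by at most a factor of 2, assume $\delta=2^{-J-1}$. Put $q_k=2^k\delta$ and $q_{2J-k}=1-q_k$ for $0\le k\le J$. For $0\le k<2J$, let $j=\min(k,2J-1-k)$ and set

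$$d_k=q_{k+1}-q_k=2^j\delta,\qquad\theta_k=\frac{\epsilon\,2^{-j/2}}8,\qquad v_0=v,\quad v_{k+1}=v_k-\theta_k .$$

Then $q_k(1-q_{k+1})\ge d_k/2$ and $v_{2J}>v-\epsilon$.

Stage $k$ begins with $P_p(f\ge v_k)\ge q_k$ and lasts until $P_p(f\ge v_{k+1})\ge q_{k+1}$. Let $u$ be $(f-v_{k+1})/\theta_k$, truncated to $[0,1]$. During the stage, $P_p(u=1)\ge q_k$ and $P_p(u=0)>1-q_{k+1}$. Thus $E_pu\in[q_k,q_{k+1})$, and $u$ has variance at least $d_k/2$.

By Lemmas 1 and 2(c), each generation of the stage raises $E_pu$ by at least $c\,\theta_kd_k^2\ln^2(n/d_k)/n$. Since $\ln(n/\delta)\le(1+j)\ln(n/d_k)$, the stage lasts at most

$$1+\frac{Cn}{\theta_kd_k\ln^2(n/d_k)}\le1+\frac{Cn\,(1+j)^2\,2^{-j/2}}{\epsilon\,\delta\ln^2(n/\delta)}$$

generations. Sum over $k$. The series in $j$ converges, and the extra $2J=O(\ln(1/\delta))$ generations are absorbed by the bound. □

With finitely many samples, the loss of heterozygosity strengthens Lemma 2 as the run proceeds. This can make the actual algorithm faster than the ideal one.

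**Theorem 2** *Fix $R\ge1$ and $0<\epsilon,\delta\le1/4$. There are constants $C,K$, depending only on these, with the following property. Let $f:X^n\to[1/R,1]$ be nondecreasing and $N\ge K\ln^2n$. For every $p(0)$ and every admissible level, $\tau\le C\,T^*(n,N)$ with probability at least $0.9$.*

**Proof** Theorem 1 covers $N=\infty$. For finite $N$, put $r=n/(N\ln^2n)$ and $T=\lceil A\,T^*\rceil$, where $A\ge12$ is chosen last. Note that $T^*\ge1/2$, and that $T^*\le2N\ln n$ for large $K$. Given $A$, we can therefore choose $K$ to make $TN^{-3/2}$ and $N^{-1/2}$ as small as we wish. In particular we make $TN^{-3/2}\le1$. The constants $c,C$ below do not depend on $A$ or $K$.

Write $V_t=W_{p(t)}(f)$. By Lemma 1 and Proposition 1 with $u=f$, the conditional expected gain in mean fitness is at least $V_t/4-CN^{-3/2}$. Mean fitness is bounded by 1, so

$$E\sum_{t<T}V_t\le C.\tag{10}$$

Proposition 2 now gives

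$$E\,H(p(t))\le ne^{-t/(2N)}+CN\qquad(t\le T).\tag{11}$$

Let $u$ be $(f-v+\epsilon)/\epsilon$, truncated to $[0,1]$. Put $y_t=E_{p(t)}u$ and $W_t=W_{p(t)}(u)$. Then $y_0\ge\delta$, and $W_t\le V_t/\epsilon^2$ by (1). Let $M_t$ be the martingale part of $y_t$, with $M_0=0$. Lemma 1 and Proposition 1 give, for $t\le T$,

$$y_t\ge\delta+\frac\epsilon2\sum_{s<t}W_s+M_t-Z,\qquad Z=C\sum_{s<T}\big(V_sN^{-1/2}+N^{-3/2}\big).$$

By (10) and the variance bound in Proposition 1,

$$EZ\le C(N^{-1/2}+TN^{-3/2}),\qquad EM_T^2\le C(N^{-1}+TN^{-2}).$$

For large $K$, the inequalities of Markov and Doob show that $Z+\max_{t\le T}|M_t|\le\delta/2$ with probability at least $0.95$. On this event,

$$y_t\ge\delta/2\quad(t\le T),\qquad\sum_{t<T}W_t\le2/\epsilon.\tag{12}$$

Suppose that (12) holds and $\tau>T$. Then $P_{p(t)}(u=0)>\delta$, so $u$ has variance at least $\delta^3/4$ at every $t\le T$. We derive a contradiction, outside a further event of probability $0.05$.

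*Case 1: $r\le2$.* Here $T^*\ge n/(2\ln^2n)$. Lemma 2(c) gives $W_t\ge c\ln^2n/n$, and hence $\sum_{t<T}W_t\ge cA$.

*Case 2: $r>2$.* For $T/2\le t<T$, (11) gives $EH(p(t))\le n/r^3+CN$. By Markov's inequality, with probability at least $0.95$, at least half of these times satisfy $H(p(t))\le C(n/r^3+N)$. Consider such a time.

If $r\ge\ln n$, then $n/r^3\le N$, and Lemma 2(a) gives $W_t\ge c/N$. If $r<\ln n$, then $n/\ln^3n\le N\le n/r^3$, so $H(p(t))\le Cn/r^2$. Lemma 2(b) with $\theta=n^{-1/2}$ gives

$$W_t\ge c\min\Big\{\frac{r\ln^2n}n,\frac1{\sqrt n}\Big\}\ge\frac cN .$$

Thus $\sum_{t<T}W_t\ge cT/N\ge cA$.

In both cases, a large enough $A$ contradicts (12). □

## 5 Slow monotonic functions

In this section $X=\{0,1\}$, $p(0)$ is uniform, $p_i$ denotes the probability that $x_i=1$, and $|x|$ is the number of ones in $x$.

We will construct nondecreasing functions $g:\{0,1\}^n\to\{0,1\}$ with $P_{p(0)}(g=1)\ge\delta$ such that, under the fitness $f=1-2\epsilon+2\epsilon g$,

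$$P_{p(t)}(g=1)<3/4\qquad\text{for all }t\le T.\tag{13}$$

To obtain a monotonic function, replace $g$ in the formula for $f$ by $(1-\eta)g+\eta|x|/n$, with $0<\eta\le1/4$. The level $v=1-2\epsilon\eta$ is admissible, and $f>v-\epsilon$ implies $g=1$. So (13) implies $\tau>T$.

The ideal trajectory up to time $T$ is continuous in $\eta$. For finite $N$, there are finitely many sequences of samples up to time $T$, and their probabilities and resulting states are continuous in $\eta$. For small $\eta$, therefore, (13) is preserved with an arbitrarily small loss of probability. It suffices to treat $\eta=0$.

The first example is a tribes function [2].

**Lemma 3** *Let $2^{-n}\le\delta\le1/4$. There are a nondecreasing $g$ with $P_{p(0)}(g=1)\ge\delta$ and an integer $1\le\ell\le\log_2(n/\delta)$ such that, whenever all $p_i\le\frac12+\frac1{20\ell}$,*

$$P_p(g=1)<3/4\qquad\text{and}\qquad E_p\Delta_ig\le48\,\delta\ell/n\quad\text{for all }i.$$

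**Proof** Let $\ell\le n$ be the largest positive integer with $1-(1-2^{-\ell})^{\lfloor n/\ell\rfloor}\ge\delta$. Then $\delta\le n2^{-\ell}$, which gives the bound on $\ell$. We also have

$$2^{-\ell}\le2\delta,\qquad2^{-\ell}\le16\,\delta\ell/n .$$

For $\ell=n$, both follow from $2^{-n}\le\delta$. For $\ell<n$, maximality gives $2^{-\ell-1}<\delta$ and $\lfloor n/(\ell+1)\rfloor2^{-\ell-1}\le-\ln(1-\delta)\le2\delta$, while $\lfloor n/(\ell+1)\rfloor\ge n/(4\ell)$.

Let $g$ be the disjunction of $M$ conjunctions, on disjoint sets of $\ell$ variables, with $M$ minimal subject to $P_{p(0)}(g=1)\ge\delta$. If $M=1$, this probability is $2^{-\ell}\le2\delta$. If $M>1$, it is less than $\delta+2^{-\ell}<2\delta$.

Under the hypothesis on $p$, each conjunction holds with probability at most $e^{0.1}2^{-\ell}$. Concavity of $y\mapsto1-(1-y)^M$ gives $P_p(g=1)\le2e^{0.1}\delta<3/4$. A variable can affect $g$ only if the rest of its conjunction holds. Hence $E_p\Delta_ig\le3\cdot2^{-\ell}\le48\delta\ell/n$. □

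**Theorem 3** *Let $0<\epsilon\le1/4$ and $2^{-n}\le\delta\le1/4$. There are a monotonic $f:\{0,1\}^n\to[1/2,1]$ and an admissible level for which the ideal m-GA, started from the uniform distribution, has*

$$\tau\ge\frac{n}{960\,\epsilon\,\delta\log_2^2(n/\delta)} .$$

**Proof** Take $g$ from Lemma 3. While the hypothesis of that lemma holds, (3) and $E_pf\ge1/2$ show that each $p_i$ increases in one generation by

$$\frac{2\epsilon\,p_i(1-p_i)\,E_p\Delta_ig}{E_pf}\le\frac{48\,\epsilon\delta\ell}n .$$

So the hypothesis holds through generation $T=\lfloor n/(960\epsilon\delta\ell^2)\rfloor$, which gives (13). □

For moderate $N$, sampling noise drives the marginals out of the region used in Lemma 3, and we need a different example. We first study an auxiliary process in which fitness depends on a string only through a weak, noisy signal. We then show that a fixed nondecreasing function can imitate it.

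From now on $\epsilon=\delta=1/4$. A sample with *label* $b\in\{0,1\}$ then has weight proportional to $1+b$. Suppose the labelled samples of a generation are independent and identically distributed. Put $D=p'-p$ and $\gamma_i=E[b\,(x_i-p_i)]$. If $S\ge N-1$ is the sum of $1+b$ over $N-1$ samples, symmetry gives

$$ED_i=\kappa\gamma_i,\qquad\kappa=N\,E\Big[\frac2{2+S}-\frac1{1+S}\Big]\in[0,1].\tag{14}$$

The denominator in $D=\sum_j(1+b_j)(x^j-p)/\sum_j(1+b_j)$ is at least $N$. So for every real vector $a$,

$$E\langle a,D\rangle^2\le\frac4N\sum_ia_i^2p_i(1-p_i)+\langle a,\gamma\rangle^2.\tag{15}$$

Let $6\le N\le n^2$, and let $c_0$ be a small absolute constant. Set

$$r=\frac n{N\ln^2n},\quad T=\lfloor c_0T^*\rfloor,\quad\ell=\big\lceil16000\,(1+r)^{1/4}\ln n\big\rceil,\quad H_*=\frac n{400\,(1+r)^{1/4}} .$$

Then $\ell=O(n^{1/4}\ln n)$ and $H_*=\Omega(n^{3/4})$. Since $\ln(1+r)\le r/\sqrt{1+r}$,

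$$\beta:=\ell^2T/n\le32000^2c_0,\tag{16}$$

which we can make as small as we wish.

The *auxiliary process* runs the m-GA, but labels each sample $x$ afresh, with

$$P(b=1\mid x)=\pi(|x|),\qquad\pi(s)=1-\exp\big(-\tfrac12(2s/n)^\ell\big).$$

In each generation it also draws and labels $n$ *test strings*, which do not enter the update. Its *record* is the list of all strings and labels from generations $0,\dots,T$. For large $n$ the record has $Q\le2n^3$ entries. Call a record *regular* if:

1. every string satisfies $\big||x|-n/2\big|\le n/(20\ell)$;
2. the strings in any two entries have Hamming distance at least $H_*/4$;
3. in every generation, the fraction of test strings labelled 1 lies in $[0.35,0.45]$.

**Lemma 4** *If $c_0$ is small enough, the record of the auxiliary process is regular with probability at least $0.98-o(1)$ as $n\to\infty$, uniformly over $6\le N\le n^2$.*

**Proof** The function $\pi$ is increasing and $L$-Lipschitz on $[0,n]$, where $L=\ell/n$. Thus $0\le\gamma_i\le Lp_i(1-p_i)$. Write $H=H(p)=2\sum_ip_i(1-p_i)\le n/2$. By (14) and (15), for every $a\in[-1,1]^n$,

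$$|E\langle a,D\rangle|\le\frac{LH}2,\qquad E\langle a,D\rangle^2\le\frac{2H}N+\frac{L^2H^2}4,\qquad E\sum_iD_i^2\le\frac{2H}N+\frac{L^2H}8.\tag{17}$$

First take $a=(1,\dots,1)$. Through time $T$, the sum $\sum_ip_i(t)$ has total drift at most $T\ell/4=\beta n/(4\ell)$. Its martingale part has variance at most $T(n/N+\ell^2/16)\le Tn=\beta(n/\ell)^2$. For small $\beta$, Doob's inequality shows that with probability at least $0.99$,

$$\Big|\sum_ip_i(t)-\frac n2\Big|\le\frac n{40\ell}\qquad(t\le T).\tag{18}$$

Next we show that heterozygosity stays above $H_*$. Write $H'=H(p')$, and call a generation *abrupt* if $H'<H/2$. We have

$$H'=\sum_{j\ne j'}w_jw_{j'}\operatorname{dist}(x^j,x^{j'}),\qquad\max_jw_j\le1/3 .$$

So an abrupt generation contains two samples at distance less than $3H/4$, whereas their expected distance is $H$. By Hoeffding's inequality, the probability that an abrupt generation starts from a state with $H\ge H_*$ before time $T$ is at most $TN^2e^{-H_*^2/(8n)}=o(1)$.

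We can also write $H'=H(1+\xi-\zeta)$, where

$$\xi=\frac2H\sum_i(1-2p_i)D_i,\qquad\zeta=\frac2H\sum_iD_i^2\ge0 .$$

In a generation that is not abrupt, $y=\xi-\zeta\ge-1/2$. Then $|y|\le|\xi|+\min(\zeta,1/2)$, so $y^2\le2\xi^2+\zeta$. It follows that

$$H/H'\le1-y+2y^2\le1-\xi+4\xi^2+3\zeta .$$

The right side is positive in every generation. By (17), its expectation is at most $1+2L+13/N$ when $H\ge H_*$ and $n$ is large.

Consider $1/H(p(t))$, stopped when $H$ first falls below $H_*$, and set to zero after any abrupt generation up to that time. For small $c_0$, its expectation at time $T$ is at most

$$\frac2n\exp\Big(2LT+\frac{13T}N\Big)\le\frac2n\,e^{2\beta}(1+r)^{13c_0}\le\frac4n(1+r)^{1/4}=\frac1{100H_*}.$$

By Markov's inequality, with probability at least $0.99-o(1)$,

$$H(p(t))\ge H_*\qquad(t\le T).\tag{19}$$

Now condition on the past, and draw a string from a state that satisfies the inequalities in (18) and (19). Its expected distance from any earlier string is at least $\sum_i\min(p_i,1-p_i)\ge H_*/2$. By Hoeffding's inequality, it violates condition 1 or 2 with probability at most $e^{-n^{1/3}}$ for large $n$.

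For a string satisfying condition 1, $(2|x|/n)^\ell\in[0.9,e^{0.1}]$, so $\pi(|x|)\in[0.362,0.425]$. Given such a state, the test labels are therefore independent with mean in $[0.36,0.43]$. They violate condition 3 with probability $e^{-\Omega(n)}$. A union bound completes the proof. □

The next theorem replaces the fresh labels by the values of one fixed function.

**Theorem 4** *There are absolute constants $c_0,n_0$ with the following property. For all $n\ge n_0$ and $6\le N\le\infty$, there are a monotonic $f:\{0,1\}^n\to[1/2,1]$ and a level admissible for $\epsilon=\delta=1/4$ such that the m-GA, started from the uniform distribution, has $\tau>c_0T^*(n,N)$ with probability at least $0.9$.*

**Proof** Theorem 3 covers $N=\infty$. Let $N$ be finite and $T=\lfloor c_0T^*\rfloor$.

*Case 1: $N>n^2$.* Take $g$ and $\ell=O(\ln n)$ from Lemma 3. By (14), each $p_i$ has drift at most $3\ell/n$ while the hypothesis of that lemma holds. Since $T\le c_0n/\ln^2n$, the accumulated drift is at most $1/(40\ell)$ for small $c_0$.

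Replacing one sample changes $p'_i$ by at most $4/N$, so $\operatorname{Var}p'_i\le8/N$ by the Efron–Stein inequality. By Doob's inequality and a union bound, the probability that the martingale part of some $p_i$ exceeds $1/(40\ell)$ by time $T$ is at most $12800\,n\ell^2T/N$. This is below $0.05$ for small $c_0$. Outside this event, induction on $t$ shows that the hypothesis of Lemma 3 holds through time $T$. This gives (13).

*Case 2: $N\le n^2$.* Use the parameters of Lemma 4. Select each tuple in $[n]^\ell$ independently with probability $1-\exp(-\frac12(2/n)^\ell)$. Let $A(x)=\{i:x_i=1\}^\ell$, and put $g(x)=1$ exactly when $A(x)$ contains a selected tuple. Then $g$ is nondecreasing.

For a set $A$ of tuples, let $\nu(A)=\frac12(2/n)^\ell|A|$. The probability that $A$ contains no selected tuple is $e^{-\nu(A)}$. In particular, $g(x)=1$ with probability $\pi(|x|)$.

Run the m-GA with labels $g(x)$, drawing test strings as before. Fix a regular record $(x_k,b_k)_{k\le Q}$. In both processes, its probability is the product of a sampling factor and a labelling factor. The sampling factors are equal, because the record determines the states. The labelling factor is

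$$\Pi=\prod_k\pi(|x_k|)^{b_k}\big(1-\pi(|x_k|)\big)^{1-b_k}$$

in the auxiliary process, and $P(g(x_k)=b_k\text{ for all }k)$ in the new one.

By conditions 1 and 2, two strings of the record have at most $n/2+n/(20\ell)-H_*/8$ ones in common. Hence for $k\ne k'$,

$$\nu\big(A(x_k)\cap A(x_{k'})\big)\le\tfrac12\exp\Big(0.1-\frac{\ell H_*}{4n}\Big)\le n^{-10}.$$

Let $A_k^\circ$ be the part of $A(x_k)$ that lies in no other $A(x_{k'})$. It contains a selected tuple with probability at least $\pi(|x_k|)-Qn^{-10}\ge\pi(|x_k|)(1-3Qn^{-10})$.

The labels agree with $g$ whenever each $A_k^\circ$ with $b_k=1$ contains a selected tuple and $\bigcup_{b_k=0}A(x_k)$ contains none. These events involve disjoint sets of tuples, so they are independent. Therefore

$$P\big(g(x_k)=b_k\text{ for all }k\big)\ge(1-3Q^2n^{-10})\,\Pi=(1-o(1))\,\Pi .$$

Summing over regular records and applying Lemma 4, the new record is regular with probability at least $0.98-o(1)$.

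Given $g$ and $p(t)$, the test strings are independent samples from $p(t)$. So with probability $1-o(1)$, every test frequency is within $0.04$ of $P_{p(t)}(g=1)$. Thus, with probability at least $0.95$ over $g$ and the run,

$$0.3<P_{p(t)}(g=1)<0.5\qquad(t\le T).$$

Fix a $g$ for which this has probability at least $0.95$ over the run. Since $p(0)$ is not random, $P_{p(0)}(g=1)>1/4$, and (13) holds with probability at least $0.95$. □

The same function and level serve for all smaller $\epsilon$ and $\delta$, because decreasing either parameter keeps the level admissible and can only delay takeover. Combining Theorems 1–4 gives the main result.

**Theorem 5** *Take the worst case over all finite alphabets, initial product measures, monotonic fitness functions with values in the stated range, and admissible levels.*

*(a) For values in $(0,1]$, $0<\epsilon\le1/4$ and $2^{-n}\le\delta\le1/4$, the takeover time of the ideal m-GA is*

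$$\Theta\Big(\frac n{\epsilon\,\delta\ln^2(n/\delta)}\Big),$$

*with absolute constants.*

*(b) Fix $R\ge2$ and $0<\epsilon,\delta\le1/4$. For values in $[1/R,1]$, $n\ge n_0$ and $N\ge K(R,\epsilon,\delta)\ln^2n$, the number of generations needed for takeover with probability $0.9$ is*

$$\Theta\Big(N\ln\Big(1+\frac n{N\ln^2n}\Big)\Big),$$

*with constants depending only on $R,\epsilon,\delta$.*

## 6 Conclusion

We have found the order of the best takeover guarantee for the m-GA that holds over all monotonic functions. For a fixed quantile of the initial population, it is sublinear in $n$ and independent of the alphabet. For the optimum it is exponential: with $\delta=2^{-n}$ and $v=\max f$, Theorem 1 and the example in Theorem 3 give a worst case of $\Theta(2^n/(\epsilon n))$ ideal generations on binary strings from the uniform start. Park's exponential rate of convergence holds for all of these functions.

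Three questions remain. The lower bound of Theorem 4 holds for every $N\ge6$, but the matching upper bound is proved only for $N\ge K\ln^2n$, because of the term $N^{-3/2}$ in Proposition 1. For finite $N$, we have not determined the dependence on $R$, $\epsilon$ and $\delta$. Lastly, Park suggested that a standard genetic algorithm should be at least as powerful as the m-GA. Theorem 1 gives that suggestion a quantitative form, but our proof uses the independence of the coordinates, which two-parent cross-over does not provide.
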